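# On the optimal size of block-symmetric pencils with a variable ansatz vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear eigenvalue problems $T_0+\lambda T_1+f_2(\lambda)T_2+\dots+f_r(\lambda)T_r$ with holomorphic $f_j$ are considered. We study pencils whose coefficient blocks are fixed linear combinations of $I,T_0,\dots,T_r$ and which satisfy an ansatz equation for an $\varepsilon$-approximation of the problem on a given continuum. If the ansatz vector may depend on $\lambda$, the least number of block rows is shown to be $(\log 1/\varepsilon)^{1-1/r+o(1)}$ as $\varepsilon\to0$. This holds for almost every choice of the $f_j$, and for delays and fractional powers that satisfy a Diophantine condition. For the same functions, a constant ansatz vector forces the exponent $1$, whatever the basis. The optimal exponent is attained by block-symmetric pencils. They contain the approximate problem as a direct summand, but in general they have additional eigenvalues. For a single delay on a disc, with $T_2$ nonsingular and $T_2^{-1}T_0$, $T_2^{-1}T_1$ bounded, additional eigenvalues in the disc can be excluded, and the optimal exponent is then $2/3$.

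## 1. Introduction

Linearizations in nonstandard bases owe much of their interest to nonlinear eigenvalue problems

$$T_f(\lambda)=T_0+\lambda T_1+f_2(\lambda)T_2+\dots+f_r(\lambda)T_r,\qquad T_j\in\mathbb C^{n\times n}.$$

The $f_j$ are replaced by approximants $g_j$ on a target set, and $T_g$ is linearized. Chebyshev [7], rational Newton [11] and barycentric bases [13] have been used for this purpose, a main aim being a small pencil for a given accuracy.

Faßbender and Saltenberger [8] developed the ansatz spaces of [14] for orthogonal and degree-graded bases. They describe all pencils with $\mathcal L(\lambda)(\Phi(\lambda)\otimes I_n)=v\otimes P(\lambda)$, construct the block-symmetric ones, and recognize linearizations by an eigenvector exclusion condition. There, and in the methods just named, the ansatz vector $v$ is constant.

This paper asks how small a pencil with an ansatz equation can be when both $\Phi$ and $v$ are arbitrary holomorphic functions. Let $\varepsilon$ be the accuracy and $t=\log(1/\varepsilon)$. Under a transcendence condition on the $f_j$, we show that the least number of block rows is $t^{1-1/r+o(1)}$. We verify the condition for almost all $f$, and for Diophantine delays and fractional powers. In these cases every formula with constant $v$ needs at least $t^{1-o(1)}$ block rows. Thus no choice of basis with a constant ansatz vector is optimal, while block-symmetry does not affect the exponent. To our knowledge, this exponent and the exponent $2/3$ of Section 7 are new.

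The results are asymptotic and concern size only. Nothing is claimed about conditioning, and low rank of the $T_j$ is not exploited. The small pencils generally have additional eigenvalues, which the eigenvector condition of [8] detects.

Several ingredients have predecessors. Certain algebraic nonlinearities are linearized by operator determinants in [19]. Double ansatz pencils were identified with Bézout matrices in [16]. Our Section 3 combines that view with Bézoutians on Riemann surfaces [20] and the classical use of theta characteristics for symmetric determinants [2]. Qualitative approximation by algebraic maps is treated in [6], and approximation in the sense of order of contact in [18]. For $r=2$ our transcendence measure is, up to normalization, that of Coman and Poletsky [5]. The main work here is to turn a bound on this measure into uniform algebraic approximants of optimal degree, and to prove the bound almost surely.

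Section 2 fixes the notation and states the main results. Section 3 relates pencils to algebraic curves. Section 4 is concerned with interpolation, and Section 5 constructs the small pencils. Section 6 verifies the transcendence condition, Section 7 treats additional eigenvalues, and Section 8 concludes.

## 2. Preliminaries and Basic Notation

Throughout, $r\ge2$, $\Omega\subset\mathbb C$ is a bounded simply connected domain, and $K\subset\Omega$ is a continuum, that is, a compact connected set with more than one point. The map $f=(f_1,\dots,f_r)$ is bounded and holomorphic on $\Omega$, with $f_1(\lambda)=\lambda$.

We write $\|h\|_K$ for the supremum norm. For a polynomial $Q$, $\|Q\|$ is the sum of the moduli of its coefficients. The letters $C,c$ denote positive constants that depend only on the fixed data.

A *block formula of order $N$* consists of $N\times N$ pencils $L_*,L_0,\dots,L_r$. To coefficients of any size $n$ it assigns

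$$\mathcal L(\lambda)=L_*(\lambda)\otimes I_n+\sum_{j=0}^rL_j(\lambda)\otimes T_j .$$

We require $\mathcal L$ to be regular for at least one choice of scalar coefficients. The formula is *block-symmetric* if $L_*,L_0,\dots,L_r$ are symmetric.

Let $g=(\lambda,g_2,\dots,g_r)$ be holomorphic on a simply connected domain $U\supset K$. The formula *represents* $g$ if there are holomorphic $\Phi,v:U\to\mathbb C^N$, with $\Phi$ nowhere zero, such that

$$\mathcal L(\lambda)\big(\Phi(\lambda)\otimes I_n\big)=v(\lambda)\otimes T_g(\lambda) \tag{1}$$

for all coefficients. It has *accuracy* $\varepsilon=e^{-t}$ if $\|f_j-g_j\|_K\le\varepsilon$ for all $j$. Let $N(\varepsilon)$ be the least order of such a formula, and $N_0(\varepsilon)$ the least order with $v$ constant. Polynomial approximation and the anchor pencil of [8] give $N_0(\varepsilon)\le Ct$ for small $\varepsilon$.

The *transcendence measure* of $f$ is

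$$S(a)=\sup\Big\{\log\frac{\|Q\|}{\|Q\circ f\|_K}\ :\ 0\ne Q\in\mathbb C[w_1,\dots,w_r],\ \deg Q\le a\Big\}.$$

We say that $f$ has *minimal order* if $S(a)\le a^{r+o(1)}$ as $a\to\infty$.

**Theorem 1 (Optimal Size Theorem).** *If $f$ has minimal order, then*

$$N(\varepsilon)=(\log1/\varepsilon)^{1-1/r+o(1)}\qquad(\varepsilon\to0).$$

*This exponent is attained by block-symmetric formulas with two further properties: $\mathcal L$ is holomorphically congruent on $U$ to a direct sum $T_g\oplus\mathcal R$, and $\mathcal L$ is regular whenever $\det T_g\not\equiv0$.*

Call a real vector $\tau$ *Diophantine* if, for some $\kappa$, we have $|\nu\cdot\tau|\ge(2\|\nu\|_1)^{-\kappa}$ for all integer vectors $\nu\neq0$. Almost every vector is Diophantine. So is every vector of real algebraic numbers that are linearly independent over $\mathbb Q$.

**Theorem 2.** *In each of the following cases $f$ has minimal order and $N_0(\varepsilon)=(\log1/\varepsilon)^{1+o(1)}$.*

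1. *$f_j=e^{-\tau_j\lambda}$ for $j\ge2$, where $(\tau_2,\dots,\tau_r)$ is Diophantine.*
2. *$f_j=\lambda^{\tau_j}$ for $j\ge2$, where $0\notin\overline\Omega$ and $(1,\tau_2,\dots,\tau_r)$ is Diophantine.*
3. *With probability one, if $f_j=f_j^0+\sum_{l\ge0}\xi_{jl}\sigma^{l+1}\lambda^l$ for $j\ge2$. Here the $f_j^0$ are arbitrary bounded holomorphic functions, $0<\sigma<1/\sup_\Omega|\lambda|$, and the $\xi_{jl}$ are independent and uniformly distributed on the unit disc.*

Case 3 gives "almost every $f$" in the sense of prevalence [12].

We will use the following standard facts.

**Lemma 1.**

1. *For compact $K'\subset\Omega$ there is $\alpha\in(0,1)$ with $\|h\|_{K'}\le\|h\|_K^\alpha\|h\|_\Omega^{1-\alpha}$ for all bounded holomorphic $h$.*
2. *Fix $1\le R'<R''$. Let $h$ be holomorphic with $|h|\le e^s$ on $|z|<R''$ and $\max_{|z|\le1}|h|\ge e^{-s}$, where $s\ge1$. Let $\varrho\le R'$, and let $\chi$ be the monic polynomial formed from the zeros of $h$ in $|z|\le\varrho$. Then $\deg\chi\le Cs$, and $|\chi/h|\le(2/\delta)^{Cs}$ on $|z|\le\varrho-\delta$ for $0<\delta\le1$.*
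3. *Let $h$ be holomorphic on $|z|\le\varrho+\delta\le R''$. Its Hermite interpolant at no more than $M$ points of $|z|\le\varrho$ is bounded by $(C/\delta)^M\max|h|$ on $|z|\le R''$.*

*Proof.* Part 1 is the two-constants theorem, and part 3 follows from Hermite's integral formula.

In part 2, Jensen's formula bounds the number of zeros in $|z|\le(R'+R'')/2$ by $Cs$. After these are divided out, Harnack's inequality bounds the quotient below by $e^{-Cs}$ on $|z|\le R'$. Each removed linear factor that does not belong to $\chi$ has modulus at least $\delta$ on $|z|\le\varrho-\delta$. ∎

By part 1, having minimal order does not depend on the continuum $K$.

## 3. Block Formulas and Algebraic Curves

We call $g$ *algebraic of degree $d$* if $g(U)$ lies on an irreducible algebraic curve $\mathcal C\subset\mathbb C^r$ of degree $d$. For scalar coefficients $u=(u_0,u')\in\mathbb C\times\mathbb C^r$, we write $\mathcal L_u$ for the pencil of a formula.

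**Proposition 1.** *Let a formula of order $N$ represent $g$. Then the following statements hold.*

1. *The map $g$ is algebraic of degree $d\le N$.*
2. *If $w\in\mathcal C$ and $u_0+u'\cdot w=0$, then $\det\mathcal L_u(w_1)=0$.*
3. *If $v$ is constant, then each $g_j$ is a rational function of degree at most $N$.*

*Proof.* The polynomial $\Delta(\lambda,u)=\det\mathcal L_u(\lambda)$ is nonzero and has degree at most $N$ in $\lambda$. By (1),

$$\Delta(\lambda,-u'\cdot g(\lambda),u')=0.$$

Hence $u'\cdot g$ is an algebraic function for generic $u'$, and so every $g_j$ is algebraic. The identity extends from $g(U)$ to $\mathcal C$, which proves part 2.

A generic hyperplane $u_0+u'\cdot w=0$ meets $\mathcal C$ in $d$ points. Their first coordinates are distinct, because the pairs of distinct points of $\mathcal C$ with equal first coordinate form a set of dimension at most one, and each pair imposes two conditions on $u$. Thus $\Delta(\cdot,u)$ has $d$ distinct zeros, and $d\le N$.

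If $v$ is constant, then $\Phi/(u_0+u'\cdot g)=\mathcal L_u^{-1}v$ is rational for generic $u$. So the quotient of two generic linear combinations of $1,g_1,\dots,g_r$ is rational. Therefore each $g_j$ is rational, and it takes a generic value at most $d$ times. ∎

For the converse, let $X$ be the normalization of the projective closure of $\mathcal C$. The homogeneous coordinates $x_0,\dots,x_r$ are sections of a line bundle $H$ of degree $d$ on $X$ and have no common zero. The map $g$ lifts to an open embedding $q:U\to X$. The section

$$y_\lambda=x_1-\lambda x_0$$

has a simple zero at $q(\lambda)$.

**Theorem 3 (Block-symmetric pencils on a curve).** *If $g$ is algebraic of degree $d$, then it is represented by a block-symmetric formula of order $d$ with the following properties.*

1. *There is an invertible holomorphic $W$ on $U$, independent of the coefficients, such that $(W^T\otimes I_n)\mathcal L(W\otimes I_n)=T_g\oplus\mathcal R$.*
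2. *$\mathcal R(\lambda)$ is singular if and only if $\sum_jx_j(p)T_j$ is singular at some zero $p\neq q(\lambda)$ of $y_\lambda$.*
3. *If $x_0,x_1$ have no common zero and $\det T_g\not\equiv0$, then $\mathcal L$ is regular.*

*Proof.* We use two classical facts [2, 9]. First, $X$ carries a line bundle $\theta$ whose square is the canonical bundle and which has no nonzero holomorphic section. Second, $\theta$ has a Szegő kernel $\Sigma(p,q)$. This is an antisymmetric section of $\theta\boxtimes\theta$ that is holomorphic off the diagonal and equals $\sqrt{dz}\sqrt{dz'}/(z-z')$ plus a holomorphic term near it.

By Riemann–Roch, $H^0(\theta\otimes H)$ has dimension $d$. Let $\Phi$ be the column vector formed from a basis. For sections $x,y$ of $H$, the identity

$$\big(x(p)y(q)-y(p)x(q)\big)\Sigma(p,q)=\Phi(p)^TB(x,y)\Phi(q) \tag{2}$$

defines a symmetric matrix $B(x,y)$, because the left side is holomorphic and symmetric. The map $B$ is bilinear and alternating. We set

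$$\mathcal L(\lambda)=\sum_{j=0}^rB(y_\lambda,x_j)\otimes T_j .$$

Suppose that $y$ has simple zeros $p_1,\dots,p_d$. A section of $\theta\otimes H$ that vanishes at all $p_i$ is $y$ times a section of $\theta$, hence zero. So $V=[\Phi(p_1)\ \cdots\ \Phi(p_d)]$ is nonsingular. In local trivializations, (2) gives

$$V^TB(y,x)V=\operatorname{diag}\big(y'(p_i)x(p_i)\big). \tag{3}$$

Now let $y\ne0$ be any linear combination of the $x_j$, with zeros $p_1,\dots,p_d$ counted with multiplicity. Choose another combination $x$ with simple zeros, none of which is a $p_i$. Then $B(y,x)=-B(x,y)$ is nonsingular by (3), and

$$\det\sum_jB(y,x_j)\otimes T_j=\det B(y,x)^n\prod_{i=1}^d\det\sum_j\frac{x_j}{x}(p_i)\,T_j. \tag{4}$$

Indeed, (4) follows from (3) when $y$ has simple zeros. Such $y$ are dense by Bertini's theorem, and both sides are continuous. Formula (4) shows that $\mathcal L_u$ is regular for generic scalar coefficients. It also proves part 3, since $\det\sum x_jT_j$ then has finitely many zeros on $X$, each of which is a zero of at most one $y_\lambda$.

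Over $q(U)$, trivialize $H$ by $x_0$ and $\theta$ by $\sqrt{d\lambda}$. Write $\Phi(\lambda)$ for $\Phi(q(\lambda))$ and put $v(\lambda)=B(y_\lambda,x_0)\Phi(\lambda)$. With $g_0=1$, equation (2) reads

$$\Phi(p)^TB(y_\lambda,x_j)\Phi(\lambda)=g_j(\lambda)\,y_\lambda(p)\Sigma(p,q(\lambda)).$$

Hence $B(y_\lambda,x_j)\Phi=g_jv$, which is (1). Letting $p\to q(\lambda)$ gives $\Phi^Tv=1$.

Let the columns of $W'$ be a holomorphic basis of $\ker v^T$ on $U$. Then $W=[\Phi\ \ W']$ satisfies part 1. Part 2 follows from (4) after cancelling $\det T_g(\lambda)$, which is a nonzero polynomial in the entries of the $T_j$. ∎

Since $v^TW=e_1^T$, we obtain a counterpart of the Eigenvector Exclusion Theorem of [8].

**Corollary 1.** *For these pencils and $\lambda\in U$, the matrix $v(\lambda)^T\otimes I_n$ maps $\ker\mathcal L(\lambda)$ onto $\ker T_g(\lambda)$. It is injective on $\ker\mathcal L(\lambda)$ if and only if $\mathcal R(\lambda)$ is nonsingular.*

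## 4. Interpolation along the Curve

In this section and the next, $f$ has minimal order. Fix a simply connected domain $U\supset K$ with $\overline U\subset\Omega$. Choose a conformal map $\psi$ from a disc $|z|<R$ onto $\Omega$ with $\psi(0)\notin\overline U$. After scaling, there are radii

$$0<\rho_0<\rho_1<\rho_2<1<R_1<R\quad\text{with}\quad\psi^{-1}(\overline U)\subset\{\rho_0<|z|<\rho_1\}.$$

We put $F=f\circ\psi$.

The first step deduces an interpolation estimate from a zero estimate. This principle is familiar in transcendence theory, see [10]. Here we need it with bounds on the norms.

**Proposition 2.** *Let $0<\eta<1/10$ and $x=R_1-1$. There is $A\geq1$ with the following property for every $M\ge1$. Let $\pi$ be monic of degree at most $M$ with all zeros in $|z|\le1+x/M$, and let $h$ be holomorphic with $|h|\le1$ on $|z|<R$. Then $\pi$ divides $h-Q\circ F$ for some polynomial $Q$ with*

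$$\deg Q\le AM^{1/r+2\eta},\qquad\log\|Q\|\le AM^{1+2\eta}.$$

*Proof.* Write $\beta=1/r+2\eta<1$ and $\kappa=1+2\eta$. We use induction on $M$. The inductive step will work for $M\ge M_0$, where $M_0$ does not depend on $A$. For $M<M_0$, Hermite interpolation in the variable $w_1=\psi(z)$ proves the claim once $A$ is large enough.

Put

$$M'=\lfloor M^{1-\eta}\rfloor,\qquad a=\lceil M^{(1-\eta-\eta^2)/r}\rceil,\qquad D=\tbinom{a+r}{r}-1 .$$

For large $M$ we have $M'\le M/2$ and $M^{1-\eta-\eta^2}/r!\le D<M$. Minimal order gives $S(a)+a=o(M')$.

Factor $\pi=\pi_1\pi_2$ with $\deg\pi_1\le D$ and $\deg\pi_2\le M-D$. By a dimension count there is $Q_0$ of degree at most $a$ and norm one such that $\pi_1$ divides $Q_0\circ F$. Let $\chi$ collect the zeros of $Q_0\circ F$ in $|z|\le1+2x/M$. By Lemma 1.2, $\deg\chi\le M'$. Since $2x/M\le x/M'$, the claim for $M'$ gives $Q_1$ such that $\chi$ divides $h-Q_1\circ F$.

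The function

$$h_2=\frac{h-Q_1\circ F}{\chi}\cdot\frac{\chi}{Q_0\circ F}$$

is holomorphic on $|z|\le1+2x/M$. Estimate the first factor by the maximum principle on a fixed circle outside $|z|\le R_1$, and the second by Lemma 1.2. On $|z|\le1+3x/(2M)$ this gives

$$\log|h_2|\le AM'^\kappa+CAM'^\beta+CM\log M\le2AM'^\kappa+CM\log M .$$

By Lemma 1.3, the Hermite interpolant of $h_2$ at the zeros of $\pi_2$ obeys the same bound on $|z|<R$, with a larger $C$. Apply the claim for $M-D$ to this interpolant, after scaling. We obtain $Q_2$ such that $\pi_2$ divides $h_2-Q_2\circ F$.

Let $Q=Q_1+Q_0Q_2$. Then $h-Q\circ F=(Q_0\circ F)(h_2-Q_2\circ F)$ is divisible by $\pi$, and

$$\deg Q\le\max\{AM'^\beta,\ a+A(M-D)^\beta\},$$

$$\log\|Q\|\le A(M-D)^\kappa+2AM'^\kappa+CM\log M .$$

Now $M^\beta-(M-D)^\beta\ge cM^{1/r+\eta-\eta^2}$, which exceeds $a$ for large $M$. Moreover $M^\kappa-(M-D)^\kappa\ge cM^{1+\eta-\eta^2}$, whereas $M'^\kappa\le M^{1+\eta-2\eta^2}$. This closes the induction. ∎

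We call polynomials in $w$ that depend on $M$ *moderate* if their degree is at most $M^{1/r+o(1)}$ and their norm is at most $\exp(M^{1+o(1)})$, uniformly in all further parameters. Scalars count as polynomials of degree zero. By Proposition 2, a function that is moderate on $|z|<R$ can be interpolated at any $M^{1+o(1)}$ points of the closed unit disc by $Q\circ F$ with $Q$ moderate.

We need interpolants that move holomorphically with the nodes. Cramer's rule would cost a factor $\exp(M^{2+o(1)})$, which is too much. The next lemma spreads this cost over many directions.

**Lemma 2.** *Let $E(p)$ be an $m\times D$ matrix with $m<D$ that is holomorphic near a closed disc and has spectral norm at most one on it. Let $E(p_0)$ have rank $m$ at an interior point $p_0$. Then there is a holomorphic $D\times(D-m)$ matrix $Y$ on the open disc with $EY=0$ and $\|Y\|_2\le1$, such that the product of the singular values of $Y(p_0)$ is at least that of $E(p_0)$.*

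*Proof.* The functions holomorphic near the closed disc form a principal ideal domain. Hence $\ker E$ has a basis $Y_0$ of full column rank at every point. By spectral factorization [4], $Y_0^*Y_0=Z^*Z$ on the boundary, where $Z^{\pm1}$ are holomorphic in the disc and continuous on its closure. Then $Y=Y_0Z^{-1}$ is an isometry on the boundary, so $\|Y\|_2\le1$.

Up to order and signs, the vector of maximal minors of $E$ is a scalar function $\varphi$ times that of $Y$. The latter vector has no zeros, so $\varphi$ is holomorphic. On the boundary $|\varphi|\le1$, and hence $|\varphi(p_0)|\le1$. The Euclidean norms of the two vectors are the two products of singular values. ∎

**Proposition 3 (Moving Lagrange polynomials).** *Let $\zeta=e^{2\pi i/M}$. There is a moderate polynomial $\ell(p,w)$ in $w$, holomorphic in $p$ on $\rho_0/2\le|p|\le\rho_2$, such that*

$$\ell\big(p,F(\zeta^jp)\big)=\delta_{j0}\qquad(j\in\mathbb Z_M).$$

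*Proof.* *Step 1: a polynomial that vanishes at all nodes but one.* Let $E(p)$ be the matrix of the map $Q\mapsto(Q(F(\zeta^jp)))_{j\in\mathbb Z_M}$ on polynomials of degree at most $b$, in the monomial basis. Divide it by $C^b\sqrt M$, so that $\|E(p)\|_2\le1$ on $|p|\le R_1$.

Data of modulus at most one at the $M$th roots of unity are interpolated by a polynomial in $z$ that is bounded by $MR^M$ on $|z|<R$. By Proposition 2 we can therefore choose $b\le M^{1/r+o(1)}$ so that all $M$ singular values of $E(1)$ are at least $\delta$, where $\delta<1$ and $1/\delta$ is moderate.

For a proper subset $I\subset\mathbb Z_M$, apply Lemma 2 with $p_0=1$ to the rows $E_I$. At most $M/5$ singular values of $Y(1)$ are smaller than $\delta^5$. So $\ker E_I(1)$ has a subspace $V_I$ of codimension at most $M/5$ with the following property. Each unit vector in $V_I$ is the value at $1$ of a holomorphic vector in $\ker E_I(p)$ that is bounded by $\delta^{-5}$ on $|p|<R_1$.

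Call a pair $(I,j)$ with $j\notin I$ *bad* if the row $E_j(1)$, restricted to $V_I$, has norm less than $\delta/\sqrt M$. For each $I$, at most $M/5$ indices $j$ are bad. Otherwise some combination of the bad rows, with a unit vector of coefficients, vanishes on the orthogonal complement of $V_I$ in $\ker E_I(1)$. Its restriction to $\ker E_I(1)$ then has norm less than $\delta$. So its distance from the row space of $E_I(1)$ is less than $\delta$, contrary to the choice of $\delta$.

There are $M2^{M-1}$ pairs $(I,j)$, and at most $M2^M/5$ of them are bad. This is less than half. Hence there is a partition $\mathbb Z_M=I\cup I'\cup\{j\}$ for which neither $(I,j)$ nor $(I',j)$ is bad.

Multiply the two corresponding holomorphic kernel vectors, regarded as polynomials in $w$, and replace $p$ by $\zeta^{-j}p$. We obtain $G(p,w)$, moderate on $|p|<R_1$, with

$$G\big(p,F(\zeta^lp)\big)=0\qquad(l\ne0).$$

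The function $\omega(p)=G(p,F(p))$ satisfies $|\omega(\zeta^j)|\ge\delta^2/M$.

*Step 2: removing the zeros of $\omega$.* By Lemma 1.2, $\omega$ has at most $M^{1+o(1)}$ zeros in the closed unit disc. For $0\le i<M$, Proposition 2 gives a moderate $Q_i$ such that $Q_i\circ F$ interpolates $z^i$ at these zeros. By Lemma 1.2 again,

$$h_i(z)=\frac{z^i-Q_i(F(z))}{\omega(z)}$$

is holomorphic and moderate on $|z|\le\rho_2$. Put

$$Z_i(p,w)=Q_i(w)+\sum_{l\in\mathbb Z_M}h_i(\zeta^lp)\,G(\zeta^lp,w).$$

Then $Z_i(p,F(\zeta^lp))=(\zeta^lp)^i$ for every $l$. Thus $\ell=\frac1M\sum_{i=0}^{M-1}p^{-i}Z_i$ has the required properties. ∎

## 5. Construction of Small Block-Symmetric Pencils

We now write down equations for the $M$ points $F(\zeta^jp)$. They depend on $p$ only through $p^M$, so very few terms of their Laurent series give high accuracy.

*Proof of Theorem 1.* *Upper bound.* Define the $\mathbb C^r$-valued polynomial

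$$P(p,w)=\sum_{j\in\mathbb Z_M}\big(w-F(\zeta^jp)\big)\,\ell(\zeta^jp,w)^2 .$$

It is moderate on $\rho_0/2\le|p|\le\rho_2$. Let $b\le M^{1/r+o(1)}$ bound its degree in $w$. The terms with $j\ne0$ vanish to second order at $w=F(p)$, and therefore

$$P(p,F(p))=0,\qquad\partial_wP(p,F(p))=I_r. \tag{5}$$

Since $P$ is invariant under $p\mapsto\zeta p$, its Laurent series has the form $\sum_lP_l(w)p^{lM}$. Let $P^{[k]}$ be the sum over $|l|\le k$.

Consider $\rho_0\le|p|\le\rho_1$ and $|w-F(p)|\le1$, and put $\vartheta=\max\{1/2,\rho_1/\rho_2\}<1$. By Cauchy's estimates there is a moderate $\Lambda\ge1$ such that the second derivative of $P$ in $w$ is bounded by $\Lambda$, and $P-P^{[k]}$ and its first derivative in $w$ are bounded by $\Lambda\vartheta^{kM}$. We can choose $k\le M^{o(1)}$ with

$$\Lambda\vartheta^{kM}\le e^{-M}/(10\Lambda).$$

By (5), the map $u\mapsto u-P^{[k]}(p,F(p)+u)$ sends the ball $|u|\le1/(4\Lambda)$ into itself and has Lipschitz constant at most $1/2$ there. Its fixed point yields a holomorphic map $\widetilde F$ on $\rho_0<|p|<\rho_1$ with

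$$P^{[k]}(p,\widetilde F(p))=0,\qquad|\widetilde F-F|\le e^{-M}.$$

The matrix $\partial_wP^{[k]}$ is nonsingular at these solutions.

Hence the points $(y,w)=(p^M,\widetilde F(p))$ lie on a one-dimensional irreducible component of the solution set of

$$\sum_{|l|\le k}P_l(w)\,y^{l+k}=0 .$$

These are $r$ equations of degree at most $2k$ in $y$ and at most $b$ in $w$. Let $\mathcal C$ be the closure of the projection of this component to $\mathbb C^r$. A generic hyperplane meets $\mathcal C$ in $\deg\mathcal C$ points, and each of them lifts to an isolated solution of the $r$ equations together with the equation of the hyperplane.

By the multihomogeneous Bézout theorem on $\mathbb P^1\times\mathbb P^r$ [15], the number of isolated solutions is at most the coefficient of $\alpha\beta^r$ in $(2k\alpha+b\beta)^r\beta$. Thus

$$\deg\mathcal C\le2rk\,b^{r-1}\le M^{1-1/r+o(1)}.$$

Replace $\widetilde F_1$ by $\widetilde F_1+\sum_{j\ge2}\delta_j\widetilde F_j$ with generic $|\delta_j|\le e^{-M}$. This linear change preserves the degree. It also ensures that $x_1\neq0$ at the finitely many points of the curve at infinity, so that $x_0,x_1$ have no common zero.

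The function $\widetilde F_1\circ\psi^{-1}$ is within $Ce^{-M}$ of the identity on a fixed neighborhood of $\overline U$. For large $M$ it has a holomorphic right inverse $\iota$ on $U$ with $|\iota(\lambda)-\lambda|\le Ce^{-M}$. Then $g=\widetilde F\circ\psi^{-1}\circ\iota$ satisfies $g_1=\lambda$ and $|g-f|\le Ce^{-M}$ on $U$. Take $M=\lceil t+\log C\rceil$ and apply Theorem 3.

*Lower bound.* Let a formula of order $N$ have accuracy $\varepsilon\le1$. By Proposition 1, $g(U)$ lies on an irreducible curve of degree at most $N$. Choose $a\le CN^{1/(r-1)}$ with $\binom{a+r}{r}>aN+1$. Some $Q\ne0$ of degree at most $a$ vanishes at $aN+1$ points of the curve, and by Bézout's theorem it vanishes on the whole curve. Hence $\|Q\circ f\|_K\le\varepsilon C^a\|Q\|$, so that

$$t\le S(a)+Ca\le a^{r+o(1)}\le N^{r/(r-1)+o(1)}.\qquad∎$$

**Remark 1.** Some hypothesis on $f$ is needed. Let $r=2$, let $K$ be the disc $|\lambda|\le1/2$, and let $f_2=\sum_i\lambda^{M_i}$ with $M_{i+1}=2^{M_i}$. Let $p$ be the partial sum of degree $M_{i-1}$, with $i$ large.

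For $\varepsilon=2^{1-M_i}$, the approximant $p$ gives $N(\varepsilon)\le C\log t$. For $\varepsilon=2^{-2-M_i}$, Rouché's theorem shows that $g_2-p$ has $M_i$ zeros. Bézout's theorem then gives $N(\varepsilon)\ge M_i/M_{i-1}\ge ct/\log t$.

## 6. Functions of Minimal Order

This section proves Theorem 2. Suppose first that a formula of order $N$ with constant $v$ has accuracy $e^{-t}\le1$. By Proposition 1, $g_2=p/q$ with polynomials of degree at most $N$. Normalize $Q=q(w_1)w_2-p(w_1)$ to norm one. Since $|p|\le C|q|$ on $K$, the Bernstein–Walsh inequality gives

$$\|Q\circ f\|_K\le C^Ne^{-t},\qquad\|q\|\ge C^{-N}. \tag{6}$$

### 6.1. Delays and fractional powers

**Lemma 3.** *Fix a disc $\Delta$ and $\kappa>0$. Let $h(x)=\sum_{i=1}^mp_i(x)e^{\omega_ix}$ with $\deg p_i<k$, and let $D=mk\ge2$. If $|\omega_i|\le\kappa D$ and $|\omega_i-\omega_l|\ge D^{-\kappa}$ for $i\ne l$, then $\|p_i\|\le D^{CD}\|h\|_\Delta$.*

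*Proof.* Applying $\prod_{l\ne i}(\partial-\omega_l)^k$ to $h$ gives $e^{\omega_ix}\tilde p(x)$, where

$$\tilde p=\varphi(\partial)p_i,\qquad\varphi(y)=\prod_{l\ne i}(y+\omega_i-\omega_l)^k.$$

Cauchy's estimates give $\|\tilde p\|\le D^{CD}\|h\|_\Delta$. Moreover $p_i=\sum_{\nu<k}c_\nu\partial^\nu\tilde p$, where the $c_\nu$ are the Taylor coefficients of $1/\varphi$. Cauchy's estimate on $|y|=D^{-\kappa}/2$ gives $|c_\nu|\le D^{CD}$. ∎

*Proof of Theorem 2, cases 1 and 2.* Put $x=\lambda$ in case 1 and $x=\log\lambda$ in case 2. If $\deg Q\le a$, then $Q\circ f$ has the form of Lemma 3 with $a<D\le(a+1)^r$. The Diophantine condition separates the frequencies. With Lemma 1.1 we obtain $S(a)\le Ca^r\log a$.

For the polynomial in (6) we have $D=2N+2$. Hence $t\le CN\log N$. ∎

### 6.2. Random perturbations

Fix a closed disc $\Delta$ whose concentric double $2\Delta$ lies in $\Omega$. Write $|Q|_\Delta=\|Q\circ f\|_\Delta$ and $\partial_j=\partial/\partial w_j$.

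For a large integer $s$, let $\mathcal V_s$ be spanned by all monomials of degree at most $(s/\log^2s)^{1/r}$, together with $w_1^i$ and $w_1^iw_2$ for $i\le s/\log^2s$. Put $J=512r$ and $\gamma=1/(3J)$. We call $s$ *exceptional* for $f$ if there are $0\neq Q\in\mathcal V_s$ and $j\ge2$ with

$$|\partial_jQ|_\Delta\ge e^{\gamma s}\big(|Q|_\Delta+e^{-s}\|Q\|\big). \tag{7}$$

A polynomial can be small on the curve merely because it nearly vanishes there to high order. We rule this out by lowering its degree with an $L^2$ estimate. The idea goes back to Bombieri [3]; compare [1] for high multiplicities in metric transcendence theory.

We use the Ohsawa–Takegoshi theorem [17] in the following form. Let $\varphi$ be plurisubharmonic on a ball $\mathcal B\subset\mathbb C^r$ of radius $\varrho$, and finite at its center $w^0$. Then there is a holomorphic $G$ on $\mathcal B$ with

$$G(w^0)=1,\qquad\int_{\mathcal B}|G|^2e^{-\varphi}\le C_r\,\varrho^{2r}e^{-\varphi(w^0)}. \tag{8}$$

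**Lemma 4.** *If $f$ does not have minimal order, then infinitely many $s$ are exceptional.*

*Proof.* Suppose that $Q\circ f=0$ for some $Q\neq0$, and take $Q$ of least degree. Then $|\partial_jQ|_\Delta>0$ for some $j\ge2$, so (7) holds for all large $s$.

Otherwise the measure $S$, now computed on $\Delta$, is finite, and $S(a)/a^\beta$ is unbounded for some $\beta>r$. So there are arbitrarily large $a$ with

$$S(a)\ge a^\beta,\qquad S(m)\le S(a)(m/a)^\beta\quad(1\le m\le a). \tag{9}$$

Put $s=\lfloor S(a)\rfloor$. Choose $Q$ of degree at most $a$ with $\|Q\|=1$ and $|Q|_\Delta\le e^{-s}$. For large $a$, this polynomial and its derivatives lie in $\mathcal V_s$, and $C^a=e^{o(s)}$.

Assume that $s$ is not exceptional. Then applying $\partial_j$ with $j\ge2$ increases $|Q|_\Delta+e^{-s}\|Q\|$ by a factor of at most $e^{\gamma s}+a$, and the same holds for the derivatives of $Q$. Hence all derivatives of $Q$ in $w_2,\dots,w_r$ of order at most $J$ are bounded by $e^{-s/2}$ on $f(\Delta)$.

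Let $\tau=s/(2J)$. Taylor's formula at the point $f(w_1)$ gives

$$|Q(w)|\le e^{-s/2+o(s)}\quad\text{if }|w-f(\lambda)|\le e^{-\tau}\text{ for some }\lambda\in\tfrac12\Delta. \tag{10}$$

Choose $w^0$ in the closed unit polydisc with $|Q(w^0)|\ge e^{-o(s)}$. Apply (8) with $\varrho=e^\tau$ and $\varphi=\frac1{32}\log|Q|$. The mean value inequality on the balls in (10) gives

$$|G(f(\lambda))|\le\exp\big(-s/128+2r\tau+o(s)\big)=\exp\big(-3s/512+o(s)\big),\qquad\lambda\in\tfrac12\Delta.$$

The mean value inequality on balls of radius $e^\tau/2$ gives $|G|\le e^{a\tau/64+o(s)}$ on $\frac12\mathcal B$.

Let $G_m$ be the Taylor polynomial of $G$ at $w^0$ of degree $m=\lceil a/64\rceil+J$. By Cauchy's estimates, on any fixed bounded set it differs from $G$ by at most $e^{-J\tau+o(s)}=e^{-s/2+o(s)}$. Thus $\|G_m\|\ge1$, and $|G_m\circ f|\le e^{-s/256}$ on $\frac12\Delta$.

The three circles theorem for $\frac12\Delta,\Delta,2\Delta$ now yields $S(m)\ge s/512-o(s)$. But $m\le a/32$, so (9) gives $S(m)\le(s+1)/1024$. This is a contradiction for large $a$. ∎

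**Lemma 5.** *In case 3 of Theorem 2, almost surely only finitely many $s$ are exceptional.*

*Proof.* The random functions are uniformly bounded. Let $\mathcal N$ be an $e^{-2s}$-net of the unit sphere of $\mathcal V_s$. Since $\dim\mathcal V_s\le Cs/\log^2s$, we may take $|\mathcal N|\le\exp(Cs^2/\log^2s)$. Place $s^2$ equally spaced nodes on $\partial\Delta$, and put $m=\lfloor s/\log^{3/2}s\rfloor$.

Suppose that (7) holds with $\|Q\|=1$, and let $h=(\partial_jQ)\circ f$. Then $\|h\|_\Delta\ge e^{-s}$ and $\|h\|_{2\Delta}\le e^s$. The three circles theorem bounds $h$ by $C\|h\|_\Delta$ on $(1+1/s)\Delta$, so $\|h'\|_\Delta\le Cs\|h\|_\Delta$. Hence $|h|\ge\|h\|_\Delta/2$ on an arc of $\partial\Delta$ of length $c/s$. For large $s$ this arc contains $m$ consecutive nodes $\lambda_1,\dots,\lambda_m$.

Let $\widetilde Q\in\mathcal N$ be nearest to $Q$. At the points $f(\lambda_i)$ we then have

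$$|\widetilde Q|\le3e^{-\gam s}|\partial_j\widetilde Q|,\qquad\partial_j\widetilde Q\ne0. \tag{11}$$

Now fix $\widetilde Q$, $j$ and the $m$ nodes. Condition on all random variables except $\xi_{j0},\dots,\xi_{j,m-1}$. At each node, $\widetilde Q$ becomes a fixed polynomial in $w_j$ of degree at most $s$. Its logarithmic derivative shows that (11) confines $f_j(\lambda_i)$ to at most $s$ fixed discs of radius $3se^{-\gamma s}$.

The vector $(f_j(\lambda_i))_{i\le m}$ is an affine function of $(\xi_{jl})_{l<m}$. The determinant of this map has modulus

$$\sigma^{m(m+1)/2}\prod_{i<l}|\lambda_i-\lambda_l|\ge s^{-Cm^2}.$$

So the probability that (11) holds at all $m$ nodes is at most

$$\big(9s^3e^{-2\gamma s}\big)^ms^{2Cm^2}=e^{-2\gamma sm+o(sm)}.$$

There are at most $rs^2|\mathcal N|=e^{o(sm)}$ choices of $\widetilde Q$, $j$ and the nodes. The Borel–Cantelli lemma completes the proof. ∎

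*Proof of Theorem 2, case 3.* Minimal order follows from Lemmas 4 and 5.

For the polynomial in (6), Lemma 1.1 gives $|Q|_\Delta\le C^Ne^{-\alpha t}$, whereas $|\partial_2Q|_\Delta=\|q\|_\Delta\ge C^{-N}$. Put $s=\lfloor\alpha t\rfloor$. If $s$ is large and $N\le s/\log^2s$, then $s$ is exceptional. By Lemma 5, almost surely $N_0(\varepsilon)\ge ct/\log^2t$ for all small $\varepsilon$. ∎

## 7. A Note on Additional Eigenvalues

Suppose that, for all scalar coefficients, a formula has no eigenvalues in $K$ except those of $T_g$. By Proposition 1.2, the curve $\mathcal C$ then has just one point over each $\lambda\in K$, so $g$ is rational. Beyond rational approximation, additional eigenvalues can therefore be avoided only for a restricted class of coefficients. We determine the price of this for one delay. Replacing $\lambda$ by $-\lambda$, we take $f_2=e^\lambda$.

Fix $R,B\ge1$, and let $K$ be the disc $|\lambda|\le R$. Call a formula *clean* if every zero of $\det\mathcal L$ in $K$ is a zero of $\det T_g$ whenever

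$$T_2\text{ is nonsingular},\qquad\|T_2^{-1}T_0\|_2\le B,\qquad\|T_2^{-1}T_1\|_2\le B. \tag{12}$$

**Theorem 4.** *For $f=(\lambda,e^\lambda)$, the least order of a clean formula of accuracy $\varepsilon$ is $(\log1/\varepsilon)^{2/3+o(1)}$. This exponent is attained by block-symmetric formulas whose pencils, under (12), are holomorphically equivalent to $T_g\oplus I$ near $K$.*

*Proof.* *Upper bound.* We use a Hermite–Padé form for the exponential, cf. [21], with quadratically spaced frequencies. For an integer $L\ge4$, put

$$s_j=Lj^2\quad(1\le j\le m),\qquad\varphi(x)=x\prod_{j=1}^m\frac{x-s_j}{1-s_j}.$$

On the circle $x=Lu$, $|u-j^2|=1/2$, we have $|1-u/i^2|\le1$ for all $i>m$. The sine product therefore gives

$$|\varphi(x)|\ge\frac L\pi\big|\sqrt u\,\sin(\pi\sqrt u)\big|\ge cL,$$

with $c$ absolute. Fix $L$ with $cL\ge2$.

Let $k=m^2\lceil\log m\rceil$ and $M=(m+1)k$. With $s$ running through $0,1,s_1,\dots,s_m$, define

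$$Q(\lambda,\mu)=\sum_sA_s(\lambda)\mu^s,\qquad A_s(\lambda)=\operatorname*{Res}_{x=s}\frac{e^{(x-s)\lambda}}{(x-1)\varphi(x)^k}.$$

Then $A_1=1$ and $\deg Q\le Lm^2+k$. Integration over the above circles gives $|A_{s_j}(\lambda)|\le C2^{-k}$ for $|\lambda|\le R+1$.

Moreover, $Q(\lambda,e^\lambda)$ is $\prod_j(1-s_j)^k$ times a divided difference of order $M$ of $x\mapsto e^{x\lambda}$. Since $M\ge m^3$, for large $m$ we get

$$|Q(\lambda,e^\lambda)|\le\frac{\big(Lm^2(R+1)\big)^Me^{Lm^2(R+1)}}{M!}\le e^{-M}.$$

Together these estimates show that $Q\to\mu-e^\lambda$ as $m\to\infty$, uniformly for $|\lambda|\le R+1$ and bounded $\mu$.

Fix $B'>e^{R+1}+B(1+R)$. For large $m$ and $|\lambda|<R+1$, Rouché's theorem gives exactly one zero $g_2(\lambda)$ of $Q(\lambda,\cdot)$ in $|\mu|\le B'$. It is simple and holomorphic, and $|g_2-e^\lambda|\le2e^{-M}$ because $\partial_\mu Q\to1$.

Apply Theorem 3. For $\lambda\in K$, every other zero of $y_\lambda$ has homogeneous coordinates $(0:0:1)$ or $(1:\lambda:\mu)$ with $|\mu|>B'$. By (12), the matrix $\sum x_jT_j$ is nonsingular there. So $\mathcal R$ is invertible near $K$. Choosing $m=\lceil(t+1)^{1/3}\rceil$ gives accuracy $e^{-t}$ with order at most $Ct^{2/3}\log t$.

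*Lower bound.* Let a clean formula of order at most $N$, with $N\ge2$, have accuracy $\varepsilon<\mu_0=e^{-R}/2$. Let

$$Q=\sum_jA_j(\lambda)\mu^j=\sum_{j,l}a_{jl}\lambda^l\mu^j$$

define $\mathcal C$, with $\deg Q\le N$ and $\|Q\|=1$.

The curve has no point with $\lambda\in K$ and $|\mu|\le\mu_0$. By Proposition 1.2, such a point would give an additional eigenvalue for the scalar coefficients $(-\mu,0,1)$. Hence $|A_j|\le\binom Nj\mu_0^{-j}|A_0|$ on $K$, and so $\|A_0\|\ge C^{-N}$.

The function $h(\lambda)=Q(\lambda,e^\lambda)$ satisfies $\|h\|_K\le C^Ne^{-t}$. Its Laplace transform is the rational function

$$\hat h(x)=\sum_{j,l}\frac{l!\,a_{jl}}{(x-j)^{l+1}},$$

and $\hat h(x)=\sum_{i\ge0}h^{(i)}(0)x^{-i-1}$ for $|x|>N$. It is bounded by $N^{CN}$ at distance at least $1/4$ from $\{0,\dots,N\}$. Since $l!\,a_{0l}=\operatorname{Res}_{x=0}x^l\hat h(x)$, we have

$$\max_{|x|=1/2}|\hat h(x)|\ge C^{-N}. \tag{13}$$

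Cauchy's estimates for $h$ and for $\hat h$ give

$$|h^{(i)}(0)|\le\min\big\{i!\,C^Ne^{-t},\ N^{CN}(2N)^{i+1}\big\}.$$

Splitting the series at $i_0=\lfloor t/(2\log t)\rfloor$ shows that $|\hat h|\le N^{CN}2^{-i_0}$ on $|x|=4N$.

Remove from $|x|<4N$ the closed discs of radius $1/4$ about $0,\dots,N$. Let $\omega$ be the harmonic measure of the outer circle in the resulting domain. On the part of the domain at distance more than $1/4$ from $[0,\infty)$, the maximum principle gives

$$\omega(x)\ge\frac{\operatorname{Re}\sqrt{-x}-1/2}{2\sqrt N}.$$

Thus $\omega(-1)\ge1/(4\sqrt N)$, and Harnack's inequality gives $\omega\ge c/\sqrt N$ on $|x|=1/2$. The two-constants theorem and (13) now imply $i_0/\sqrt N\le CN\log N$. Hence $N\ge t^{2/3-o(1)}$. ∎

## 8. Conclusion

For nonlinearities of minimal order, the smallest block formulas with an ansatz equation have $(\log1/\varepsilon)^{1-1/r+o(1)}$ block rows, and this exponent is attained by block-symmetric ones. The hypothesis holds almost surely, and for Diophantine delays and fractional powers.

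For a single delay on a disc, three optimal exponents have been found. The exponent is $1$ with a constant ansatz vector, $2/3$ when additional eigenvalues in the disc are excluded under (12), and $1/2$ when they are admitted. We have not determined the factors hidden in $o(1)$, nor whether pencils of these sizes can be well conditioned.
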